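# Bounding Benders's Method by the Number of Fractional Variables, under Gaussian Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Benders's method often ends quickly when it is started from the inequalities that are binding at the linear programming optimum. We prove a guarantee for this start. Consider a mixed 0-1 program with $n$ binary variables, $m$ rows, and an arbitrary linear subproblem whose dual polyhedron is nonempty and lies in a ball of radius $L\ge1$. The costs and columns of the binary variables are perturbed by Gaussian noise of constant relative size.

Suppose that, with high probability, the linear programming optimum has at most $k$ fractional binary variables and dual prices of bounded norm. Put $\nu=mnL$ and assume $k\ln\nu\le n^{0.9}$. Then, with high probability, the integrality gap is $O(k^2\ln^2\nu/n)$. Moreover, Benders's method, started from at most $k+1$ suitable binding inequalities, stops after $\nu^{O(k)}$ iterations. The number of continuous variables does not enter these bounds, and the number of rows enters only through $\nu$. The order of the gap is best possible. The proof uses a subset sum theorem for Gaussian vectors that is independent of the dimension.

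## 1. Introduction

We study the problem

$$(P)\qquad \min\{cx+gy \mid Ax+Dy=b,\ x\ge0,\ y\in\{0,1\}^n\},$$

where $D$ is $m\times n$. Its relaxation with $y\in[0,1]^n$ is called (LP), and the two optimal values are $z_P$ and $z_{LP}$. We assume that $U=\{u\in R^m\mid uA\le c\}$ is nonempty and that $|u|\le L$ on $U$, where $L\ge1$ and $|\cdot|$ is the Euclidean norm. Eliminating $x$ leaves the objective

$$F(y)=gy+h(b-Dy),\qquad h(\beta)=\max_{u\in U}u\beta .$$

The master problem of Benders [4] minimizes $w_o$ over $y\in\{0,1\}^n$, subject to one inequality

$$w_o\ge (g-uD)y+ub \tag{1}$$

for each vertex $u$ of $U$. His method generates these inequalities one at a time, and solves an integer program for each.

McDaniel and Devine [15] found that few integer programs are needed if the inequalities that solve (LP) are generated first. Balas and Bergthaller [3] singled out the inequalities that are binding at the optimum $\bar y$ of (LP), and showed how to generate such inequalities by pivoting. Their analysis is organized around the number $p$ of fractional components of $\bar y$. Their motivation was empirical: few of the other inequalities seem to be needed.

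Does a small $p$ really limit the remaining work? In the worst case it does not, since $2^n$ inequalities can be needed when $p=1$ (Section 6). We show that it does once the data of the binary variables are randomly perturbed, whatever the subproblem.

Probabilistic bounds on the integrality gap go back to Lueker [14] and to Dyer and Frieze [9]. They obtained $O(\ln^2n/n)$ for random packing problems with one row and with a fixed number of rows, respectively. Dey, Dubey and Molinaro [7] deduced that branch and bound is polynomial on such problems. The closest results to ours are those of Borst, Dadush, Huiberts and Tiwari [5]. For Gaussian data they prove a gap of $m^{O(1)}\ln^2n/n$ and a tree size of $n^{\mathrm{poly}(m)}$. Other distributions are treated in [6], and random packing problems with a two-stage block structure in [8].

These results concern pure integer programs with random constraints, and they become weak when there are many rows (per block, in [8]). Benders's method is meant for a different situation, in which the subproblem is large and has a structure of its own.

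Our model is of the smoothed type [17]. Fix a constant $\Lambda\ge1$. The data $A,b,c$ are arbitrary. The matrix $M$ with columns $a_j=(g_j,d_j)\in R^{m+1}$ is given by

$$a_j=\hat a_j+\xi_j,\qquad |\hat a_j|\le\Lambda, \tag{2}$$

where the $\hat a_j=(\hat g_j,\hat d_j)$ are arbitrary and the $\xi_j$ are independent standard Gaussian vectors. Let $\bar u\in U$ be the optimal dual solution of (LP). For an integer $k\ge1$, put

$$\eta=\Pr\{\bar y\ne0,\text{ and } p>k \text{ or } |\bar u|>\Lambda\},\qquad \nu=mnL .$$

If $k\ln\nu\le n^{0.9}$, we prove that the following hold with probability at least $1-2\eta-o(1)$, for a constant $C$ depending only on $\Lambda$.

- The gap $z_P-z_{LP}$ is at most $C(k\ln\nu)^2/n$ (Theorem 2). This order cannot be improved (Theorem 4).
- Benders's method, started from at most $p+1$ suitable binding inequalities, needs at most $\nu^{Ck}$ iterations. The same bound holds for the best-bound branch and bound tree (Theorem 3).

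In the model of [5], with $m\le n^{0.8}$, we obtain a gap of $O(m^2\ln^2n/n)$ and a tree size of $n^{O(m)}$. Our failure probability tends to zero more slowly than theirs.

As in [9], we round $\bar y$ and repair the error with columns of small reduced cost. The difficulty is that the error lies in $R^m$, while only about $k\ln\nu$ columns can be used. Section 2 shows that a slight change in the costs produces a nearly optimal point that differs from $\bar y$ in many components but has few fractional ones. Section 4 deduces that the acceptable repairs form a set of Gaussian measure at least $\nu^{-Ck}$, even when $m$ is very large. Section 3 shows that any set of such measure contains a cheap subset sum.

## 2. The Linear Programming Optimum

Throughout, $n$ is large. The letter $C$ denotes constants that depend only on $\Lambda$ and may change from one occurrence to the next. A term $o(1)$ tends to zero at a rate that depends only on $n$ and $\Lambda$. We assume $k\le n^{0.9}$.

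Let $J_0$, $J_1$ and $J_f$ index the components of $\bar y$ that are $0$, $1$ and fractional, so that $p=|J_f|$. Let $\Phi$ be the face of $U$ on which $u(b-D\bar y)$ is maximized. The vertices of $\Phi$ give the binding inequalities (1). Put

$$w=(1,-\bar u),\qquad r_j=\langle w,a_j\rangle=g_j-\bar ud_j .$$

The pair $(\bar y,\bar u)$ is optimal exactly when $\bar u\in\Phi$ and the reduced costs $r_j$ are nonnegative on $J_0$, nonpositive on $J_1$ and zero on $J_f$. For $y\in[0,1]^n$ we then have

$$F(y)=z_{LP}+\rho(y)+B(Dy), \tag{3}$$

where

$$\rho(y)=r(y-\bar y)=\sum_j|r_j||y_j-\bar y_j|,\qquad B(z)=h(b-z)-\bar u(b-z).$$

The function $B$ is convex and nonnegative.

Let $E$ be the linear space parallel to $\Phi$, and $\pi_E$ the orthogonal projection on it.

**Lemma 1.** Almost surely $\bar y$ is unique. If $\bar y\ne0$, then almost surely $\dim\Phi=p$, the determinant $\Delta=\det(\pi_Ed_j)_{j\in J_f}$ is nonzero, $\bar u$ is unique, and $r_j\ne0$ for $j\notin J_f$.

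*Proof.* The value $z_{LP}$ is concave in $g$, and every optimal $y$ is a supergradient. Hence $\bar y$ is unique for almost all $g$.

There are finitely many possibilities for $(J_0,J_1,J_f,\Phi)$. Fix one with $J_1\cup J_f\neq\emptyset$. Optimality implies

$$\pi_E(b-D\bar y)=0,\qquad g_j=\bar ud_j\quad(j\in J_f). \tag{4}$$

Choose $j_0\in J_1$, or $j_0\in J_f$ if $J_1$ is empty. The first equation puts $\pi_Ed_{j_0}$ in an affine space of dimension at most $p$, determined by the other columns. This has probability zero if $p<\dim\Phi$.

The second equation puts $(g_j)_{j\in J_f}$ in an affine space of dimension at most $\dim\Phi$, determined by $D$. This has probability zero if $p>\dim\Phi$. With one more index, the same argument excludes a further zero reduced cost.

Finally, $\Delta\ne0$ almost surely, and then (4) determines $\bar u\in\Phi$. Q.E.D.

**Remark 1.** The number of vertices of $\Phi$ is not bounded in terms of $p$, contrary to Corollary 2.1 of [3]. Let $U$ be any polygon with $0$ in its interior, and take $D=I$, $g=0$, $b=(\frac12,\frac12)$. Then $p=2$ and every vertex of $U$ is binding. We do not use that corollary.

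We shall condition on two collections of data:

- $\mathcal G$ consists of $\bar y$, $\bar u$, $r$ and $M\bar y$.
- $\mathcal H$ consists of $J_0$, the columns outside $J_0$, and $r$.

When $\bar y\neq0$, $\mathcal H$ determines $\mathcal G$. Write $\gamma_v$ for the centered Gaussian measure with covariance $vI$.

Given $\mathcal G$, let $\Pr_0$ be the Gaussian law (2) conditioned only on the values of the linear functions $w^TM$ and $M\bar y$, with $w$ and $\bar y$ regarded as constants. Under $\Pr_0$, the matrix $M$ is its mean $M^0$ plus a standard Gaussian element of $w^\perp\otimes\bar y^\perp$. Therefore $(M-M^0)y$ has the law $\gamma_{v(y)}$ on $w^\perp$, where $v(y)$ is the squared distance from $y$ to the line spanned by $\bar y$.

If $y\perp\bar y$, then $M^0y$ and $\sum_j y_j\hat a_j$ have the same projection on $w^\perp$. Also $\langle w,M^0y\rangle=ry$. Hence

$$|M^0y|\le\Lambda\|y\|_1+|ry|\qquad (y\perp\bar y). \tag{5}$$

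**Lemma 2.** (a) Suppose $\bar y\ne0$. Given $J_0$ and the columns outside it, the columns in $J_0$ are independent. Each has the law (2) conditioned on $r_j>0$.

(b) Suppose $J_1\ne\emptyset$. For every event $\mathcal E$,
$$\Pr(\mathcal E\mid\mathcal G)\le3^p\,{\Pr}_0(\mathcal E)^{1/2}.$$

Part (a) is the observation used in [9]. Part (b) is a computation of Kac–Rice type [2].

*Proof.* (a) Delete the columns in $J_0$. The remaining problem has the same optimum, and by Lemma 1 it determines $\bar u$. The deleted columns stay at zero exactly when their reduced costs are positive.

(b) Fix $(J_0,J_1,J_f,\Phi)$ and $j_0\in J_1$. Use (4) to replace the variables $\pi_Ed_{j_0}$ by $(\bar y_j)_{j\in J_f}$, and the variables $(g_j)_{j\in J_f}$ by $\bar u\in\operatorname{aff}\Phi$. Each substitution is affine with Jacobian $|\Delta|$.

For fixed $(\bar y,\bar u)$, the other entries of $M$ are affine coordinates on the solution set of (4). The remaining optimality conditions involve $M$ only through $r$ and $M\bar y$. Thus the law of $M$ given $\mathcal G$ has density $\Delta^2/\mathrm E_0\Delta^2$ with respect to $\Pr_0$.

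Since $\Delta$ is a polynomial of degree at most $p$ in Gaussian variables, $(\mathrm E_0\Delta^4)^{1/2}\le3^p\mathrm E_0\Delta^2$ [11, Ch. 5]. Now apply the Cauchy–Schwarz inequality. Q.E.D.

Call $M$ *tame* if $\bar y\ne0$, $p\le k$, $|\bar u|\le\Lambda$, and

$$|J_0|,\ |J_1|\ge n/C, \tag{6}$$

$$\#\{j: |r_j|\le \tau\}\le C(n\tau+k+\ln n)\qquad(\tau\ge0), \tag{7}$$

$$\#\{j\in J_0: r_j\le \tau\}\ge n\tau/C\qquad(\ln n/n\le \tau\le1). \tag{8}$$

Tameness is determined by $\mathcal G$.

**Lemma 3.** For a suitable $C$, the probability that $\bar y\ne0$ and $M$ is not tame is at most $\eta+o(1)$.

*Proof.* Fix a nonempty set $J$ with $|J|\le n/2$. If $J$ is the support of $\bar y$, its columns determine $w$. Each other column then has $r_j>0$ with probability at most $1-1/C$. So $J$ is the support with probability at most $e^{-n/C}$.

Next fix $J$ with $|J|\ge n/2$. We show that $J_1=J$ has probability at most $e^{-n/C}$. Condition on the columns outside $J$, and put $\Xi=\sum_{j\in J}\xi_j$. With $y_j=1$ imposed on $J$, the optimal value is a convex function $\varphi(\Xi)$. If $J_1=J$, then almost surely $w=\nabla\varphi(\Xi)$. Taking $w$ to be this gradient, we distinguish two cases.

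- Suppose $\langle w,\Xi\rangle\le-|w||J|$. Then the level set $\{\varphi\le\varphi(\Xi)\}$ lies in a halfspace of $\gamma_{|J|}$-measure at most $e^{-|J|/2}$. So $\varphi(\Xi)$ falls in a lower tail of at most that probability.
- Otherwise, $r_j\le0$ on $J$ forces $\langle w,\xi_j-\Xi/|J|\rangle\le(\Lambda+1)|w|$ for all $j\in J$. These centered vectors are independent of $\Xi$. The probability is thus that of $|J|$ standard normal variables each exceeding their average by at most $\Lambda+1$. Either the average exceeds $1$ or all are at most $\Lambda+2$, so the probability is at most $e^{-n/C}$.

Sum these bounds over the sets $J$ of size at most $n/C'$ or at least $n-n/C'$, with $C'$ large. Since $p\le k=o(n)$, this gives (6).

For (7), condition on $D$, on $(J_0,J_1,J_f,\Phi)$ and on the costs in $J_f$. The other costs are independent normal variables, each conditioned to a half-line with endpoint $\bar ud_j$. If that half-line is at distance $\ell_j$ from $\hat g_j$, the conditional density is at most $1+\ell_j$. Outside an event of probability $o(1)$, we have $\sum\ell_j\le\sum|g_j-\hat g_j|\le n$. Whenever $\sum\ell_j\le n$, the conditional expectation of the number of $j\notin J_f$ with $|r_j|\le\tau$ is at most $2n\tau$. Chernoff's bound for $\tau=2^i\ln n/n$, $i\ge0$, gives (7).

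Finally, by Lemma 2(a), each $r_j$ with $j\in J_0$ has density at least $1/C$ on $[0,1]$ when $|\bar u|\le\Lambda$. Together with (6), Chernoff's bound for the same values of $\tau$ gives (8). Q.E.D.

Let $M$ be tame and $s\ge k+\ln n$. Summing (7) over dyadic ranges gives

$$\sum_je^{-|r_j|n/s}\le Cs. \tag{9}$$

We shall also use two consequences of (7) and (9), valid for all $\delta\ge0$:

$$\rho(y)\le\delta\ \text{ implies }\ \|y-\bar y\|_1\le Cs+n\delta/s, \tag{10}$$

$$\#\{y\in\{0,1\}^n:\rho(y)\le\delta\}\le e^{n\delta/s}\prod_j(1+e^{-|r_j|n/s})\le e^{Cs+n\delta/s}. \tag{11}$$

For (10), separate the indices with $|r_j|\le s/n$ from the others.

We now change the costs slightly. Put $\theta=s/n$ and

$$g'=\hat g+(g-\hat g)\cos\theta+\zeta\sin\theta,$$

where $\zeta$ is a new standard Gaussian vector. Let $M'$, $F'$, $y'$ and $u'$ be the matrix, the objective and the optimal solutions of (LP) for the data $(g',D)$. The pairs $(M,M')$ and $(M',M)$ have the same law.

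**Lemma 4.** There are constants $C_0$ and $\varepsilon>0$, depending only on $\Lambda$, with the following property. Let $C_0k\ln n\le s\le n^{0.95}$. Outside an event of probability $2\eta+o(1)$, either $\bar y=0$ or all of the following hold.

(a) Every $y\in[0,1]^n$ with $F'(y)\le F'(\bar y)+s^2/n$ satisfies $F(y)\le z_{LP}+Cs^2/n$. In particular, this holds for $y'$.

(b) Both $M$ and $M'$ are tame.

(c) At least $\varepsilon s$ indices in $J_0$ have $y'_j=1$, and at least $\varepsilon s$ indices in $J_1$ have $y'_j=0$.

*Proof.* By Lemma 3 we may assume that $M$ is tame.

(a) With probability $1-o(1)$, we have $|g'_j-g_j|\le e_j:=\theta(|\zeta_j|+1)$ for all $j$. For $y$ as stated,

$$F(y)-z_{LP}\le \frac{s^2}n+\sum_je_j|y_j-\bar y_j|\le \frac{s^2}n+\frac{\rho(y)}2+\sum_j\Big(e_j-\frac{|r_j|}2\Big)^+ .$$

Given $M$, the terms of the last sum are independent. Their means are at most $C\theta e^{-|r_j|/\theta}$, and their variances are at most $C\theta^2e^{-|r_j|/\theta}$. By (9) and Chebyshev's inequality, the sum is at most $Cs\theta$ with probability $1-o(1)$. Since $\rho(y)\le F(y)-z_{LP}$, part (a) follows.

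(b) By (a), (10) and (6), $y'\ne0$. Apply Lemma 3 to $M'$.

(c) We use a compression argument, in the manner of [13]. Condition on $J_0$, on the columns outside it, and on their $\zeta_j$. We may assume $|\bar u|\le\Lambda$ and $|J_0|\ge n/C$.

Fix disjoint sets $S_1,S_f\subset J_0$ with $|S_1|=i<\varepsilon s$ and $|S_f|\le k$. We bound the probability that (a) and (b) hold and that these are exactly the indices of $J_0$ at which $y'$ is $1$ and fractional, respectively.

By (a), $\sum_{j\in S_1}r_j\le Cs^2/n$. The $r_j$ have bounded densities, so this has probability at most $(Cs^2/n)^i/i!$.

Now reveal $a_j$ and $\zeta_j$ for $j\in S_1\cup S_f$. By Lemma 1, the revealed columns determine $u'$, and we may assume $|u'|\le\Lambda$. Every unrevealed column must satisfy

$$r'_j=r_j+(\bar u-u')d_j+(g'_j-g_j)\ge0 .$$

Put $\sigma=|\bar u-u'|+\theta$. With probability at least $\sigma/C$, we have $r_j\le\min(1,\sigma)$. Given such a value of $r_j$, the variable $r'_j$ is normal with mean at most $C\sigma$.

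Its standard deviation is at least $\sin\theta$, because of $\zeta_j$. It is also at least $|\bar u-u'|/|w|-\theta^2$, because $(0,\bar u-u')$ is at distance at least $|\bar u-u'|/|w|$ from the line spanned by $w$. So the standard deviation is at least $\sigma/C$.

Thus each unrevealed column has $r'_j<0$ with probability at least $\theta/C$, independently of the others. All of them pass with probability at most $e^{-s/C}$. Summing over $S_1$ and $S_f$ gives at most

$$(n+1)^k\sum_{i<\varepsilon s}\frac{(Cs^2)^i}{i!^2}\,e^{-s/C}\le (n+1)^k\,s\,(C/\varepsilon)^{2\varepsilon s}e^{-s/C}.$$

The constants here do not depend on $\varepsilon$ or $C_0$. So the bound is $o(1)$ for small $\varepsilon$ and large $C_0$. This proves the first half of (c). The second half is the first with $M$ and $M'$ interchanged. Q.E.D.

## 3. Subset Sums of Gaussian Vectors

In this section the Euclidean space has arbitrary finite dimension, and constants depend only on a parameter $\kappa\ge1$.

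**Lemma 5.** Let $K$ be a Borel set.

(a) For every vector $z$, $\gamma_v(K+z)\ge\gamma_v(K)^2e^{-|z|^2/v}$.

(b) If $K$ is convex, $q$ is an integer and $v\le v'\le qv$, then $\gamma_v(K)\ge\gamma_{v'}(K)^q$.

(c) Let $t\ge1$, $v\le\kappa t$ and $\gamma_{v+t}(K)\ge e^{-\kappa t}$. If $X$ has the law $\gamma_v$, then $\gamma_t(K-X)\ge e^{-Ct}$ with probability at least $1-e^{-t}$.

*Proof.* (a) Apply the Cauchy–Schwarz inequality to the density of the shifted measure.

(b) The average of $q$ points of $K$ lies in $K$, so $\gamma_{v'/q}(K)\ge\gamma_{v'}(K)^q$. Gaussian measure is log-concave, and hence so is the function $\sigma\mapsto\gamma_1(\sigma K)$ for $\sigma>0$. Its value at $v^{-1/2}$ is at least the smaller of its values at $v'^{-1/2}$ and $(v'/q)^{-1/2}$.

(c) The set $G=\{z:\gamma_t(K-z)\ge e^{-\kappa t}/2\}$ has $\gamma_v(G)\ge e^{-\kappa t}/2$. Gaussian concentration [12] gives
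$$\Pr\{\operatorname{dist}(X,G)>d\}\le e^{-d^2/4v}/\gamma_v(G).$$
Take $d=Ct$ and use (a). Q.E.D.

**Theorem 1.** Let $X_1,X_2,\dots$ be independent Gaussian vectors with identity covariance and with means of norm at most $\kappa$. Let $t$ be a positive integer, and let $K$ be a Borel set with $\gamma_t(K)\ge e^{-\kappa t}$. With probability at least $1-Ct^{-1/40}$, there is a set $S$ of $t$ indices such that

$$\sum_{j\in S}X_j\in K,\qquad \sum_{j\in S}j\le Ct^2,\qquad \max S\le Ct^{1.1}.$$

The proof adapts the fragmentation method of [1] and [10], in the planted form given in [16]. The spread condition required by that method will come from hypercontractivity.

*Proof.* Let $x_1,\dots,x_t$ be standard Gaussian vectors conditioned on $\sum x_i\in K$, independent of the $X_j$. We shall gradually replace these auxiliary vectors by vectors $X_j$.

For $R\subset\{1,\dots,t\}$, let $f_R$ be the density of $x_R=(x_i)_{i\in R}$ with respect to standard Gaussian measure. Nelson's inequality [11, Ch. 5] states that
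$$\|\mathrm E(f(Y)\mid Y')\|_q\le\|f(Y)\|_{1+(q-1)\varrho^2}$$
for standard Gaussian vectors $Y,Y'$ with correlation $\varrho$. Apply it to the normalized full and partial sums, for which $\varrho^2=|R|/t$. This gives

$$\|f_R\|_q\le e^{\kappa(q-1)|R|}\qquad(q\ge1). \tag{12}$$

There is one round for each $\ell=t,t/2,t/4,\dots$ with $\ell\ge1$. Round $\ell$ takes the next unused vectors $X_j$ and arranges them in an array with $t$ rows and

$$q_\ell=\lceil128\,C_1(t/\ell)^{1/10}\rceil$$

columns. The constant $C_1$ is chosen below.

Call a family $(z_i)_{i\in J}$ *completable* if its sum can be brought into $K$ by adding $t-|J|$ distinct vectors from the earlier arrays, at most $\ell'$ of them from each round $\ell'$. Unless a failure has occurred, round $\ell$ starts with a set $J$ such that $|J|\le\ell$ and $x_J$ is completable. Initially $J=\{1,\dots,t\}$.

To describe round $\ell$, condition on the earlier arrays. Let $\phi(J,\cdot)$ be the sub-probability density of $(J,x_J)$ on the event of no earlier failure, with respect to standard Gaussian measure. We take it to vanish on families that are not completable. The law of $x$ is unaffected by the conditioning. Therefore

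$$\sum_{J\supset R}\int\phi(J,x_R,x_{J\setminus R})\,d\gamma_1(x_{J\setminus R})\le f_R(x_R). \tag{13}$$

Choose one position $e(i)$ uniformly and independently in each row $i$ of the new array. For $i\in J$, overwrite the entry in position $e(i)$ by $x_i$. Let $Y$ be the resulting array, and $\chi$ the set of overwritten positions.

For a position $e$, let $\lambda_e$ be the density of $\gamma_1$ with respect to the law of the original entry in that position. For a set $\chi'$ of positions, one in each row of a set $J'$, define

$$W_{\chi'}=q_\ell^{-|J'|}\,\phi(J',Y_{\chi'})\prod_{e\in\chi'}\lambda_e(Y_e),\qquad W=\sum_{\chi'}W_{\chi'} .$$

Then $W$ is the density of $Y$, on the event of no earlier failure, with respect to the law of the original array. Hence the probability of reaching this round and having $W\le\alpha$ is at most $\alpha$.

Draw $\chi'$ with probability $W_{\chi'}/W$, and let the new set $J$ consist of the rows of $\chi\cap\chi'$. The family $Y_{\chi'}$ is completable. Its entries outside $\chi$ are original vectors $X_j$, and there are at most $\ell$ of them. So the new $x_J$ is completable in the next round. We declare a failure if the new $J$ has more than $\ell/2$ elements.

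It remains to bound the probability of failure. Put
$$Q_R=f_R(x_R)\prod_{i\in R}\lambda_{e(i)}(x_i).$$
Every fixed moment of $\lambda_e$ under $\gamma_1$ is bounded. So (12) and the Cauchy–Schwarz inequality give $\mathrm E\,Q_R^{60}\le C^{|R|}$. There are at most $(3t/j)^j$ sets $R$ of size $j$. By Markov's inequality, if $C_1$ is large, then with probability $1-O(t^{-2})$

$$Q_R\le\big(C_1(t/|R|)^{1/20}\big)^{|R|}\qquad\text{for all } R\neq\emptyset. \tag{14}$$

Fix $x$, the old $J$ and the positions $e(i)$, subject to (14). For $R\subset J$, consider the total weight of those $\chi'$ that meet $\chi$ exactly in the rows $R$. Averaging over the original entries and using (13), we find that its expectation is at most $q_\ell^{-|R|}Q_R$. The expected weight of all $\chi'$ that cause a failure is therefore at most

$$2^\ell\max_{j>\ell/2}\Big(\frac{(\ell/t)^{1/20}}{64}\Big)^{j}\le4^{-\ell}(\ell/t)^{1/20},$$

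where $j$ ranges over integers.

Take $\alpha=2^{-\ell}(\ell/t)^{1/40}$. Then round $\ell$ fails with probability at most $2\alpha+O(t^{-2})$, and the sum over all rounds is $O(t^{-1/40})$.

If no round fails, the final $J$ is empty, and its completion is the required set $S$. Indeed, $S$ contains at most $\ell$ vectors from round $\ell$, each of index at most $Ct(t/\ell)^{1/10}$. Summing over the rounds gives $\sum_{j\in S}j\le Ct^2$. Q.E.D.

## 4. The Integrality Gap

**Theorem 2.** In the model (2), with $U$ nonempty and bounded, let $k\ln\nu\le n^{0.9}$. With probability at least $1-2\eta-o(1)$,

$$z_P-z_{LP}\le C\,\frac{(k\ln\nu)^2}{n}.$$

*Proof.* There is nothing to prove if $\bar y=0$. Put $s=\lceil C_0k\ln\nu\rceil$, and note that $k=o(s)$.

*A finite list of candidates.* Round the at most $k$ fractional components of the point $y'$ of Lemma 4 to multiples of $1/\lceil\nu^4\rceil$. With probability $1-o(1)$, all $|a_j|$ are at most $mn$. The rounding then changes $F$ by at most $2kLmn\,\nu^{-4}\le1/n$.

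Hence, for a suitable $\delta=Cs^2/n$, the rounded point satisfies $F\le z_{LP}+\delta$. It belongs to the set $\mathcal Y$ of all $y\in[0,1]^n$ such that:

- at most $k$ components of $y$ are fractional, and they lie on this grid;
- $\rho(y)\le\delta$;
- both $s_0=\#\{j\in J_0:y_j=1\}$ and $s_1=\#\{j\in J_1:y_j=0\}$ are at least $\varepsilon s$.

The set $\mathcal Y$ is determined by $\mathcal G$. Replacing the fractional components of $y$ by $\lfloor\bar y_j\rfloor$ does not increase $\rho$. So, for tame $M$, inequality (11) gives $|\mathcal Y|\le\nu^{Ck}e^{Cs}\le e^{C_2s}$.

Suppose that $M$ is tame and that $\Pr_0\{F(y)\le z_{LP}+\delta\}<e^{-(C_2+2)s}$ for every $y\in\mathcal Y$. By Lemma 2(b), the conditional probability that some $y\in\mathcal Y$ has $F(y)\le z_{LP}+\delta$ is then at most $3^ke^{-s}=o(1)$. But Lemma 4 supplies such a point.

Thus, outside an event of probability $2\eta+o(1)$, either $\bar y=0$, or $M$ is tame and some $y\in\mathcal Y$ satisfies

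$${\Pr}_0\{F(y)\le z_{LP}+\delta\}\ge e^{-Cs}. \tag{15}$$

Choose such a $y$ as a function of $\mathcal G$.

*Passing to an integer point.* Let $y^0$ be zero on $J_0\cup J_f$, and also on $s_1-2k$ of the indices $j\in J_1$ with $y_j=0$. Let it be one elsewhere. Then
$$\rho(y^0)\le\delta,\qquad |y^0-\bar y|^2\le s_1-k,$$
and
$$-s_1-2k\le\langle y-\bar y,\bar y\rangle\le-s_1+k\le\langle y^0-\bar y,\bar y\rangle\le-s_1+2k .$$

So there is a $\lambda\in[1-4k/s_1,1]$ such that $y^1=\bar y+\lambda(y-\bar y)$ satisfies $y^1-y^0\perp\bar y$. By convexity of $F$, inequality (15) holds for $y^1$ as well. Moreover,

$$v(y^1)-v(y^0)=|y^1-\bar y|^2-|y^0-\bar y|^2\ge\lambda^2(s_0+s_1)-s_1+k\ge\lambda^2s_0-7k .$$

Put $t=\lfloor\varepsilon s/2\rfloor$. Using (10), we obtain

$$v(y^0)+t\le v(y^1)\le Cs. \tag{16}$$

By (5) and (10), we also have $|M^0(y^1-y^0)|\le Cs$.

*The set of acceptable repairs.* Let
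$$K=\{(z_0,z)\in R\times R^m: B(z)\le\delta\}.$$
This set is convex, and it is invariant under translation along the first unit vector $e_0$. Let $\Pi a=a-\langle w,a\rangle e_0$ be the projection on $w^\perp$ along $e_0$. Its norm is at most $C$.

Consider the convex set $K_1=\{z\in w^\perp: M^0y^0+z\in K\}$. By (3) and (15), $\Pr_0\{My^1\in K\}\ge e^{-Cs}$. In other words,

$$\gamma_{v(y^1)}\big(K_1-\Pi M^0(y^1-y^0)\big)\ge e^{-Cs}.$$

Lemma 5(a) removes the shift. Lemma 5(b) and (16) then give $\gamma_{v(y^0)+t}(K_1)\ge e^{-Cs}$.

Apply Lemma 5(c) with $X=(M-M^0)y^0$. It shows that the set

$$K_2=\{z\in w^\perp: My^0+z\in K\}$$

satisfies $\gamma_t(K_2)\ge e^{-Ct}$, except on an event of $\Pr_0$-probability at most $e^{-t}$. By Lemma 2(b), the actual conditional probability of that event is at most $3^ke^{-t/2}=o(1)$.

*The repair.* Now condition on $\mathcal H$. This fixes $K_2$, since $y^0$ vanishes on $J_0$.

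List the columns of $J_0$ in order of increasing reduced cost. By (8), for $i\le n/C$ the $i$-th of them has reduced cost at most $\min\{1,C(i+\ln n)/n\}$. By Lemma 2(a), the corresponding vectors $\Pi a_j$ are independent Gaussian vectors in $w^\perp$, with identity covariance and with means of norm at most $C$.

Since $t^{1.1}=o(n)$, there are enough of them to apply Theorem 1. With probability $1-o(1)$, it gives a set $S\subset J_0$ with

$$\sum_{j\in S}\Pi a_j\in K_2,\qquad \sum_{j\in S}r_j\le Cs^2/n .$$

Let $y^*$ be obtained from $y^0$ by setting the components in $S$ to one. Then $y^*\in\{0,1\}^n$, $B(Dy^*)\le\delta$ and $\rho(y^*)\le\delta+Cs^2/n$. The theorem follows from (3). Q.E.D.

## 5. Benders's Algorithm Started from the Binding Inequalities

By Lemma 1 and Carathéodory's theorem, if $\bar y\ne0$ then $\bar u$ is a convex combination of at most $p+1$ vertices of $\Phi$. We consider the following version of the method.

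**Step 0.** Solve (LP). If $\bar y$ is integer, stop. Otherwise, start the master problem with a set of inequalities (1) whose vectors $u$ have $\bar u$ in their convex hull. At most $p+1$ binding inequalities are required.

**Step 1.** Solve the current master problem over $y\in\{0,1\}^n$. Let $(w_o,y)$ be an optimal solution.

**Step 2.** Find a vertex $u$ of $U$ maximizing $u(b-Dy)$. If $F(y)=w_o$, stop. Otherwise add the inequality (1) for $u$ and go to Step 1.

The starts proposed in [3] and [15] satisfy Step 0. Both give a master problem whose linear relaxation has value $z_{LP}$. By duality, some convex combination of their vectors $u$ is then dual optimal, and so equals $\bar u$.

**Theorem 3.** Under the assumptions of Theorem 2, the following hold with probability at least $1-2\eta-o(1)$.

(a) The algorithm solves (P) in at most $\nu^{Ck}$ iterations, however ties are broken in Steps 1 and 2.

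(b) Branch and bound on (P), with best-bound node selection and branching on arbitrary fractional variables, creates at most $\nu^{Ck}$ nodes.

*Proof.* We may assume that $M$ is tame and that the bound of Theorem 2 holds. By (11), at most $\nu^{Ck}$ points $y\in\{0,1\}^n$ satisfy

$$\rho(y)\le z_P-z_{LP}. \tag{17}$$

(a) The initial inequalities imply $w_o\ge z_{LP}+\rho(y)$. Every master problem has value at most $z_P$. So every point found in Step 1 satisfies (17). If a point is found a second time, the algorithm stops.

(b) We argue as in [7]. Every node that is branched on has value at most $z_P$. Assign to such a node the 0-1 point that has the prescribed values on the fixed variables, and equals $\lfloor\bar y_j\rfloor$ elsewhere. This point minimizes $\rho$ over the node, so it satisfies (17). Nodes assigned the same point lie on one path of the tree, and hence there are at most $n$ of them. Q.E.D.

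The hypothesis of these theorems concerns only the linear program. We verify it in two cases. The first is the model of [5], whose constraints are hard. Write $z^-=\max(-z,0)$, componentwise for vectors.

**Corollary 3.1.** Consider $\min\{gy\mid Dy\le b,\ y\in\{0,1\}^n\}$, where $g$ and $D$ have independent standard normal entries, $|b^-|\le n/10$ and $m\le n^{0.8}$. With probability $1-o(1)$, the integrality gap is $O(m^2\ln^2n/n)$ and the best-bound tree has $n^{O(m)}$ nodes.

*Proof.* Take $U=[-n^3,0]^m$, and let $b'$ be $b$ with $n^{-2}$ subtracted from each component. The dual of the resulting (LP) maximizes $ub'-\sum_j\langle w,a_j\rangle^-$ over $u\in U$, where $w=(1,-u)$.

For a unit vector $w$, the sum $\sum_j\langle w,a_j\rangle^-$ has mean $n/\sqrt{2\pi}$. By symmetrization and contraction, its largest deviation from this mean over all unit vectors has expectation $O(\sqrt{mn})$. So, with probability $1-o(1)$,

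$$\sum_j\langle w,a_j\rangle^-\ge0.3\,n|w|\quad\text{for all } w,\qquad \sum_jg_j^-\le n/2 . \tag{18}$$

Also $ub'\le0.11\,n|u|$ on $U$. Comparison with $u=0$ gives $|\bar u|\le3$. Since $p\le m$, Theorem 2 applies with $k=m$, $\Lambda=3$ and $\eta=o(1)$.

It yields a 0-1 point $y$ whose value exceeds that of the penalized linear program by at most $\delta=O(m^2\ln^2n/n)$. By (3),
$$(n^3-3)\,\|(b'-Dy)^-\|_1\le\delta,$$
and hence $Dy\le b$.

The vector $\bar u$ is also dual feasible for the relaxation of the original problem. So the value of the penalized linear program exceeds the value of that relaxation by at most $3\sqrt m/n^2$. Since $gy\le F(y)$, the bound on the gap follows.

With $b$ in place of $b'$ we again have $|\bar u|\le3$. The penalized and original relaxations then have the same optimum and reduced costs. So Lemma 3, inequality (11) and the proof of Theorem 3(b) give the bound on the tree. Q.E.D.

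In the second case the number of rows may be very large. Let $\omega=\mathrm E\max_{u\in U}u\xi$, for a standard Gaussian vector $\xi$, be the Gaussian width of $U$.

**Corollary 3.2.** In the model (2), let all $\hat d_j=0$ and $L\le\Lambda$. Let $b$ be Gaussian with covariance $\tau^2I$ and arbitrary mean, independent of $M$. Then $\mathrm E\,p\le n\omega/\tau$. Consequently, if $k\ln\nu\le n^{0.9}$, the conclusions of Theorems 2 and 3 hold with probability at least $1-2n\omega/(\tau k)-o(1)$.

*Proof.* Let $V(\beta)$ be the value of (LP) with right-hand side $\beta$ and with column $j$ deleted. It is convex, and its gradients lie in $U$. Put $\psi(\lambda)=V(b-\lambda d_j)$.

If $\bar y_j$ is fractional, then $-g_j\in[\psi'(0),\psi'(1)]$. This has probability at most $\mathrm E\psi'(1)-\mathrm E\psi'(0)$, and $\mathrm E\psi'(0)=0$. For $\beta=b-d_j$ we have $\mathrm E(d_j\mid\beta)=-(\beta-\mathrm Eb)/(1+\tau^2)$. Therefore

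$$\mathrm E\psi'(1)=\frac{\mathrm E\langle\nabla V(\beta),\beta-\mathrm Eb\rangle}{1+\tau^2}\le\frac{\omega}{\tau}.$$

Summing over $j$ bounds $\mathrm E\,p$. Now apply the theorems for each fixed $b$, average over $b$, and use Markov's inequality. Q.E.D.

**Discussion.** For fixed $k$, Theorem 3 says that polynomially many inequalities, beyond the binding ones, determine the integer optimum. The master problem itself may have exponentially many. The integer $k$ must bound $p$ with high probability over the perturbation; we have not proved the theorems with the value of $p$ observed in a single instance. We also do not claim that the number of iterations is best possible.

## 6. Examples

The first example shows that a small $p$ and random costs are not enough when $D$ is unperturbed. Take

$$F(y)=gy+L_0\Big(\sum_j\big|y_j-\tfrac12\big|-\tfrac{n-1}2\Big)^+ .$$

Here $m=n+1$, and $U$ is the convex hull of $0$ and the points $L_0(\sigma,1)$ with $\sigma\in\{-1,1\}^n$. Let the $|g_j|$ be distinct and nonzero, and let $L_0>2\|g\|_1$.

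The optimum of (LP) sets the variable with the smallest $|g_j|$ to $\frac12$ and all others to a bound. So $p=1$. Every 0-1 point pays the penalty $L_0/2$, but each inequality (1) charges a positive penalty to at most one 0-1 point. If one of the $2^n$ nonzero vertices of $U$ is omitted, the master problem has value less than $z_P$. Hence all of them are needed.

The second example shows that Theorem 2 has the right order in both $k$ and $n$.

**Theorem 4.** Let $M$ have independent standard normal entries, with $m\le n^{0.8}$. Let $b=0$ and $U=[-L_0,L_0]^m$, where $L_0=n^{C_3}$ and $C_3$ is a sufficiently large absolute constant. Then Theorem 2 applies with $k=m$, $\Lambda=3$ and $\eta=o(1)$, and with probability $1-o(1)$

$$z_P-z_{LP}\ge\frac{(m\ln\nu)^2}{Cn}.$$

*Proof.* By (18), with probability $1-o(1)$ we have $|\bar u|\le3$ and $z_{LP}<0$, so that $\bar y\ne0$. Also $p\le m$.

Fix a small constant $\mu>0$. Take $s=C_4m\ln n$, with $C_4\ge C_0$ so large that $\mu s\ge m+\ln n$. The conclusions of Lemma 4 hold with probability $1-o(1)$, and their constants do not depend on $L_0$.

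Suppose that the problem with matrix $M'$ has gap at most $\mu^2s^2/n$, and let $y$ be its integer optimum. Then $y$ has three properties.

- By (10), applied to $M'$ with $\mu s$ in place of $s$, we have $\|y-y'\|_1\le C\mu s<\varepsilon s$. So Lemma 4(c) gives $y_j=1$ for some $j\in J_0$.
- By Lemma 4(a), $\rho(y)\le Cs^2/n$.
- By (3), applied to $M'$, we have $(L_0-3)\|Dy\|_1\le s^2/n$. Hence $\|Dy\|_\infty\le n/L_0$.

Condition on $\mathcal H$. By (11), at most $e^{Cs}$ points have the first two properties. For $j\in J_0$, the vectors $d_j$ are conditionally independent and Gaussian, with densities at most $|w|(2\pi)^{-m/2}$. So each of these points has the third property with probability at most $4(n/L_0)^m$.

The total probability is at most $4(n^{CC_4+1}/L_0)^m$, which is $o(1)$ when $C_3$ is large. Thus the gap for $M'$ exceeds $\mu^2s^2/n$ with probability $1-o(1)$. Since $M'$ and $M$ have the same law and $\ln\nu=O(\ln n)$, the theorem follows. Q.E.D.
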